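\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\QC}{\operatorname{QC}}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\PP}{{\mathcal P}}

\begin{document}
\title{Active Learning of Clustering with Side Information:\\ Tight Query Bounds in Terms of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In clustering with side information, a learner pays to find out whether two of $n$ data points belong together. The answers may contain arbitrary, persistent errors. The goal is a partition into $k$ clusters that contradicts nearly as few of the $\binom n2$ answers as the best such partition, whose number of contradictions is denoted $\OPT$.

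Ailon and Begleiter reached cost $(1+\eps)\OPT$ with $n\cdot\mathrm{poly}(k,1/\eps,\log n)$ queries, and Ailon, Begleiter and Ezra lowered this to $O(n\max\{k^3/\eps^2,k^2/\eps^3\}\log^2n)$. These bounds charge a polynomial in $1/\eps$ to every point, however clean the answers are.

We show that only $O(N)$ points need to pay this price, where $N=\min\{n,\sqrt{k\,\OPT}\}$. Without knowing $\OPT$, our algorithm makes
\[
O\Big(nk\log\big(2+\min\{1/\eps,\ k\,\OPT/n\}\big)+N\big(k/\eps+1/\eps^2\big)\Big)
\]
queries once $n\ge(k/\eps)^9$. A second algorithm finds an \emph{exactly} optimal clustering with $O(\min\{n^2,nk+k^2\OPT\})$ queries. Both succeed with probability $9/10$, and for $k\ge3$ we match both bounds up to absolute constants.
\end{abstract}

\section{Introduction}

Clustering algorithms need to be told what makes two points similar, and a good distance function is often hard to write down. It is usually easier to show a pair of points to a person and ask whether they belong together. Such answers are known as side information. They are expensive, so only a few pairs can be shown. They are also unreliable, so no clustering need agree with all of them.

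The natural target is then a $k$-clustering that disagrees with as few answers as possible, counting also the pairs that were never shown. If there are no errors, $nk$ questions find it exactly. If errors are everywhere, known methods find a $(1+\eps)$-approximation by asking $\mathrm{poly}(k,1/\eps,\log n)$ questions about each point. This paper determines the query cost at both of these extremes and everywhere between them.

\subsection{Previous Related Work}

With all answers available, the problem is \emph{correlation clustering} \citep{BBC04} with at most $k$ clusters. \citet{GG06} gave a PTAS for fixed $k$, and \citet{KS09} improved its running time to $n^22^{O(k^6/\eps^2)}$. \citet{DGRWW26} give a constant factor approximation for general $k$. The quantity $\sqrt{k\,\OPT}$ appears in the exponent of the exact algorithm of \citet{FKPPV14}. These algorithms read their whole input.

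The query problem studied here is that of \citet{AB12}. They build an $\eps$-smooth relative regret approximation from $O(nk^3\eps^{-4}\log n)$ queries and iterate it to obtain cost $(1+O(\eps))\OPT$. \citet{ABE14} sharpen the analysis and need $O(n\max\{k^3/\eps^2,k^2/\eps^3\}\log^2n)$ queries in total. This is the best published bound that we know of.

When the number of clusters is unrestricted, $q$ queries give cost $3\,\OPT+O(n^3/q)$ \citep{BCPV19,GKBT20}, and additive error $\eps n^2$ requires $\Omega(n/\eps^2)$ queries \citep{GHP26}. Other work recovers a planted partition under random errors \citep{MS17a,XH22}, or under a bounded number of lies when questions may be repeated \citep{DMT24}. In our setting repetition is useless and there need be no planted partition.

\subsection{Our Contribution}

Let $\QC(n,k,\eps,\Delta)$ be the number of queries needed to find, with probability $2/3$, a $k$-clustering of cost at most $(1+\eps)\OPT$ on all inputs with $\OPT\le\Delta$. For $k\ge3$, all $\eps>0$ below an absolute constant, $n\ge(k/\eps)^9$ and every $\Delta\ge0$, we prove
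\begin{equation}\label{eq:main}
\QC(n,k,\eps,\Delta)=\Theta\left(nk\log\Big(2+\min\Big\{\frac1\eps,\frac{k\Delta}n\Big\}\Big)+\min\{n,\sqrt{k\Delta}\}\Big(\frac k\eps+\frac1{\eps^2}\Big)\right).
\end{equation}
For $3\le k\le n/2$ and every $\Delta\ge0$, we prove
\begin{equation}\label{eq:exact}
\QC(n,k,0,\Delta)=\Theta\big(\min\{n^2,\ nk+k^2\Delta\}\big).
\end{equation}
The upper bounds (Theorems~\ref{thm:exact} and~\ref{thm:approx}) also hold for $k=2$, and the algorithms are not given $\Delta$.

With no promise on the noise, (\ref{eq:main}) equals $\Theta(nk/\eps+n/\eps^2)$, with no logarithmic factors. As soon as $\OPT\le\eps^4n^2/k$ it falls to $O(nk\log(1/\eps))$, an exponential improvement in the dependence on $\eps$. If $\OPT\le n/k$, then by (\ref{eq:exact}) an exact optimum costs $O(nk)$ queries, as it does with no noise at all. For fixed $k$ and $\eps$, the approximation algorithm runs in $O(n)$ time.

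Both algorithms first glue all but $O(\sqrt{k\,\OPT})$ points into at most $k$ groups. Fixing the clear points of large clusters first, and treating the rest by an additive approximation, is the strategy of \citet{GG06} and \citet{KS09}. We borrow the word \emph{atom} for such a group from the preclustering of \citet{CLLN23}. What is new is a test that finds atoms within the first term of (\ref{eq:main}), together with bounds on the remaining instance that lose no factor of $k$. Other borrowed ideas are credited where they are used.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:kernel} describes the gluing method. Section~\ref{sec:solve} derives the two algorithms, and Section~\ref{sec:lower} proves the lower bounds.

\section{Notation and Definitions}\label{sec:notation}

Let $G=(V,E)$ be a fixed graph on $n$ points, and let $2\le k\le n$. A query reveals whether a chosen pair is an edge. Algorithms are randomized and adaptive. We write $e(v,T)$ for the number of neighbors of $v$ in $T$, and $\deg v=e(v,V)$.

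A $k$-clustering is a labeling $x:V\to[k]$. Its clusters are the $k$ possibly empty label classes. A partition \emph{joins} a pair if it puts both points in one part. Its cost is the number of nonedges it joins plus the number of edges it does not join, and $\OPT$ is the least cost of a $k$-clustering. The number $d(x,y)$ of pairs joined by exactly one of two partitions satisfies $d(x,y)\le\cost(x)+\cost(y)$.

Put $\sigma(u,v)=-1$ for edges and $\sigma(u,v)=1$ for nonedges, and let $\sigma(v,T)=\sum_{u\in T\setminus\{v\}}\sigma(u,v)$. Then
\begin{equation}\label{eq:cost}
\cost(x)=|E|+\sum_{\{u,v\}\text{ joined by }x}\sigma(u,v).
\end{equation}
All implicit constants are absolute, and $1/0=\infty$. Samples are drawn independently, with repetitions. We often use the following Chernoff bound: a sum of independent $[0,1]$ variables with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

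\section{The Sampled Kernel Method}\label{sec:kernel}

Consider at most $k$ disjoint nonempty subsets of $V$, called \emph{atoms}. Let $U$ be the set of points in no atom, and $E'$ the set of edges not contained in an atom. A $k$-clustering is \emph{atomic} if it splits no atom. Let $J(x)$ count the pairs joined by $x$ that are not contained in an atom, so that $J(x)\le\cost(x)+|E'|$.

The \emph{level} of the atoms is the largest real $\lambda\ge0$ such that
\begin{equation}\label{eq:level}
|U|+\sum_{\text{atoms }K}\min\{|K|,\lambda\}\ \ge\ k\lambda .
\end{equation}
Equality holds by continuity, and $\lambda\ge|U|/k$. \citet{DGRWW26} use a similar average load to bound the optimum for disjoint cliques.

\begin{lem}\label{lem:level}
(a) If the atoms, unsplit, and a further divisible mass of at most $|U|$ are placed in $k$ bins, then some bin has load at most $\lambda$. (b) Every atomic $x$ satisfies $\lambda|U|\le2J(x)+|U|$.
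\end{lem}
\begin{proof}
(a) Suppose the least load is $\lambda'>\lambda$. Truncating the atom sizes at $\lambda'$ leaves every load at least $\lambda'$. So $\lambda'$ satisfies (\ref{eq:level}), a contradiction.

(b) Give each point of $U$ weight $1$, and spread weight $\min\{|K|,\lambda\}$ evenly over each atom $K$. The total is $k\lambda$, so the squared weights of the clusters sum to at least $k\lambda^2=\lambda|U|+\lambda\sum_K\min\{|K|,\lambda\}$. No point weighs more than $1$, so the same sum is at most $\sum_K\min\{|K|,\lambda\}^2+|U|+2J(x)$.
\end{proof}

A \emph{kernel} consists of atoms together with a \emph{cap} $s_v\ge2\lambda$ for each $v\in U$. An atomic clustering is \emph{admissible} if no $v\in U$ shares a cluster with an atom of size greater than $s_v$. The \emph{weight} of the kernel is
\[
B=\max\Big\{\OPT,\ |E'|,\ \sum_{v\in U}s_v\Big\}.
\]
Note that
\begin{equation}\label{eq:B}
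|U|^2\le k\lambda|U|\le kB,\qquad \sum_{v\in U}\deg v\le2B .
\end{equation}
Given $\eps\in[0,1]$, we will build a kernel of weight $O(\OPT)$ that has an admissible clustering of cost $(1+O(\eps))\OPT$. Throughout, steps concerning $U$ are skipped if $U$ is empty.

\subsection{A Rough Partition}

The Pivot algorithm repeatedly picks a uniformly random remaining point and removes it, together with its remaining neighbors, as a new part. Its expected cost is at most three times that of any partition \citep{ACN08}. We stop it after $201k$ pivots, make each remaining point a singleton, and call the result $\PP$. This takes $O(nk)$ queries.

The edge count in the next proof is the standard one for truncated Pivot \citep{GKBT20}. The hitting argument resembles adaptive sampling for $k$-means \citep{ADK09}.

\begin{lem}\label{lem:pivot}
With probability at least $0.98$, $\cost(\PP)\le700\,\OPT$.
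\end{lem}
\begin{proof}
Let $R_t$ be the set remaining after $t$ steps of the untruncated algorithm, and $e_t$ the number of edges inside it. Then $\cost(\PP)$ exceeds the untruncated cost by at most $e_{201k}$.

Fix optimal clusters $C_1,\dots,C_k$, and call $C_i$ \emph{hit} once it contains a pivot. Let $h_i$ be the number of its points remaining just after the first hit, or $0$ if it is never hit. The first pivot in $C_i$ is uniform in the part $Z$ of $C_i$ remaining at that time, and $h_i^2$ is at most $|Z|$ times the number of its nonneighbors in $Z$. Hence $\E h_i^2$ is at most twice the number of nonedges in $C_i$, and $\E\sum_ih_i^2\le2\,\OPT$.

Let $\tau$ be the first time at which at least half of $R_\tau$ lies in hit clusters. Until then each step hits a new cluster with probability at least $1/2$, so $\E\tau\le2k$. Moreover $|R_\tau|\le2\sum_ih_i$, so $\E|R_\tau|^2\le8k\,\OPT$.

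Condition on the first $\tau$ steps, and suppose $r=|R_\tau|>0$. For $t\ge\tau$, step $t+1$ removes at least $2e_t/r$ points in conditional expectation. Since $e_t$ is nonincreasing, $2k\,\E e_{\tau+k}/r\le r$. Removing the conditioning gives $\E e_{\tau+k}\le4\,\OPT$.

By Markov's inequality, $\tau\le200k$ with probability at least $0.99$. With the same probability, the untruncated cost plus $e_{\tau+k}$ is at most $700\,\OPT$.
\end{proof}

Fix $\PP$ with $\cost(\PP)\le700\,\OPT$. Let its parts be $P_1,P_2,\dots$, of sizes $a_1\ge a_2\ge\cdots$, and let $a(v)$ be the size of the part of $v$. Call a pair \emph{wrong} if $\PP$ disagrees with $G$ on it. Let $D(v,T)$ count the wrong pairs between $v$ and $T$, and let $D(v)=D(v,V)$. Then $\sum_vD(v)\le1400\,\OPT$ and $\deg v\le a(v)+D(v)$.

\subsection{Finding the Atoms}

Set $\eta=1/200$. Figure~\ref{fig:pass} describes one \emph{pass} with parameter $L\ge1$. A pass halts at stage $k+1$ at the latest.

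\begin{figure}[ht]
\fbox{\parbox{0.97\linewidth}{
Set $W_1=V$. For stages $j=1,2,\dots$:
\begin{itemize}
\item If $P_j$ does not exist or $|W_j|>2(k-j+1)a_j$, halt. The atoms are the nonempty sets among $K_1,\dots,K_{j-1}$, and $U=W_j$.
\item Put $w(u)=1/a_j$ for $u\in W_j$, and $w(u)=1/\max\{a_j,|K_i|\}$ for $u\in K_i$, $i<j$. Let $\omega=\sum_uw(u)$ and $\delta_j=4^{-L}\min\{1,ka_j/n\}/200$.
\item For each $v\in P_j$, query $v$ against $\lceil(16k/\eta)\ln(1/\delta_j)\rceil$ points drawn from $w/\omega$. \emph{Flag} $v$ if at least a fraction $\eta/(2\omega)$ of these pairs are wrong. (Drawing $v$ itself counts as not wrong.)
\item Let $K_j$ be the set of unflagged points of $P_j$ if there are at least $0.9a_j$ of them, and let $K_j=\emptyset$ otherwise. Set $W_{j+1}=W_j\setminus K_j$.
\end{itemize}}}
\caption{One pass with parameter $L$.}\label{fig:pass}
\end{figure}

At most $k$ parts are tested, and $a_j\ln(n/(ka_j))\le n/k$. Hence a pass makes $O(nkL)$ queries.

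For a tested point $v\in P_j$, let $\nu(v)$ be the sum of $w(u)$ over the wrong pairs $\{u,v\}$. Thus $\nu(v)\le D(v)/a_j$. Call $v$ \emph{loud} if $\nu(v)\ge\eta$, and \emph{quiet} otherwise. We have $\omega\le2(k-j+1)+(j-1)\le2k$. Conditioned on all earlier tests, Markov's inequality and the Chernoff bound give
\begin{equation}\label{eq:test}
\Pr[v\text{ is flagged}]\le\frac{2D(v)}{\eta a_j},\qquad
\Pr[v\text{ is not flagged}]\le\delta_j\quad\text{if $v$ is loud}.
\end{equation}
In particular, $\Phi=\sum_{v\text{ flagged}}a(v)$ has expectation $O(\OPT)$.

Suppose a set $Y$ splits none of $K_1,\dots,K_{j-1}$. Then each of its points has $w(u)\ge1/\max\{a_j,|Y|\}$, so
\begin{equation}\label{eq:quiet}
D(v,Y)\le\eta\max\{a_j,|Y|\}\qquad\text{for every quiet }v\in P_j .
\end{equation}

\begin{lem}\label{lem:volume}
Every pass satisfies $|U|+|E'|=O(\Phi+\OPT)$.
\end{lem}
\begin{proof}
An edge of $E'$ is either wrong, or lies in a part of $\PP$ and has an end in $U$. It therefore suffices to bound $\sum_{v\in U}a(v)$. Let $j$ be the halting stage, $T=\bigcup_{i\ge j}P_i$ and $U'=U\setminus T$. The rule defining $K_i$ gives $\sum_{v\in U'}a(v)\le10\Phi$.

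Assume $T\ne\emptyset$. Put $m=a_j$, $k'=k-j+1$ and $d=d(x^*,\PP)=O(\OPT)$, where $x^*$ is optimal. We claim that $m(|T|-k'm)\le2d$, and may assume $|T|>k'm$. Add $m$ points from each of $P_1,\dots,P_{j-1}$ to $T$, obtaining $z=km+(|T|-k'm)$ points. Among their ordered pairs, diagonal included, $x^*$ joins at least $z^2/k$ and $\PP$ joins at most $zm$. So $2d\ge(z/k)(z-km)\ge m(|T|-k'm)$, as claimed.

The halting rule gives $k'm<(|U'|+|T|)/2$. Together with the claim,
\[
\sum_{v\in T}a(v)\le m|T|\le4d+m|U'|\le4d+10\Phi .\qedhere
\]
\end{proof}

To show that gluing loses little, we use a robust form of the familiar fact that optimal clusterings do not separate twins.

\begin{lem}\label{lem:merge}
Let $x$ be a $k$-clustering, let $Y_p$ denote the cluster of a point $p$, and let $Q\subseteq V$ be nonempty. Suppose that every point of $Q$ has at most $\beta$ nonneighbors in $Q$, and that $\sigma(v,Y_p\setminus Q)-\sigma(p,Y_p\setminus Q)\le4\beta$ for all $p,v\in Q$. Move all of $Q$ into $Y_p$ for a uniformly random $p\in Q$. The expected change in cost is at most $S(12\beta/|Q|-1)$, where $S$ is the number of pairs in $Q$ separated by $x$.
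\end{lem}
\begin{proof}
By (\ref{eq:cost}), pairs with one end in $Q$ contribute an expected change of
\[
\frac1{|Q|}\sum_{p,v\in Q}\big(\sigma(v,Y_p\setminus Q)-\sigma(p,Y_p\setminus Q)\big).
\]
The terms with $Y_p=Y_v$ cancel, so this is at most $8\beta S/|Q|$.

Let $r$ points of $Q$ lie outside the cluster holding the most points of $Q$. Each point of $Q$ is separated from at least $r$ others, so $r\le2S/|Q|$. Each separated pair contains one of these $r$ points, so at most $\beta r$ separated pairs are nonedges. Pairs inside $Q$ thus contribute at most $-S+4\beta S/|Q|$.
\end{proof}

\begin{lem}\label{lem:loss}
Let $Z$ be the set of loud points lying in atoms. Some atomic clustering has cost at most $\OPT+O\big(\sum_{v\in Z}D(v)\big)$.
\end{lem}
\begin{proof}
Fix $j$ with $K_j\ne\emptyset$, and put $m=a_j$, $Z_j=Z\cap K_j$ and $Q=K_j\setminus Z_j$. Let $y$ be optimal among the $k$-clusterings that split none of $K_1,\dots,K_{j-1}$. We bring $K_j$ into one cluster at an extra cost of at most $\sum_{v\in Z_j}(D(v)+12m)$. Since loud points have $D(v)\ge\eta m$, summing over $j$ proves the lemma.

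At least $k-j+1$ clusters of $y$ lie in $W_j$. One of them, $Y_0$, therefore has at most $2m$ points. Let $v\in Q$ have cluster $Y$ with $|Y|>m$. Moving $v$ to $Y_0$ cannot help, so by (\ref{eq:quiet}),
\[
2m\ge\sigma(v,Y)\ge|Y|-2m-2D(v,Y)\ge(1-2\eta)|Y|-2m .
\]
Hence every point of $Q$ lies in a cluster of size at most $5m$. We consider two cases.
\begin{enumerate}
\item $|Q|\ge|Z_j|$, so that $|Q|\ge0.45m$. For $p,v\in Q$ and $u\notin Q$, we have $\sigma(v,u)=\sigma(p,u)$ unless one of these two pairs is wrong. By (\ref{eq:quiet}), Lemma~\ref{lem:merge} applies with $\beta=5\eta m$. Since $12\beta=0.3m<|Q|$ and $y$ is optimal, $Q$ already lies in one cluster. Move $Z_j$ there. Each moved $v$ is separated from at most $D(v)+m$ neighbors and is joined to at most $6m$ points.
\item $|Q|<|Z_j|$. Move all of $K_j$ to $Y_0$. This costs at most $5m+3m$ for each point of $Q$, and at most $D(v)+m+3m$ for each $v\in Z_j$.\qedhere
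\end{enumerate}
\end{proof}

The right value of $L$ depends on $\OPT$, so we search for it. Call a pass \emph{light} if $\Phi\le2^Ln/k$. Run independent passes with $L=1,2,4,8,\dots$, and keep the atoms of the first pass that is light or has $2^L\ge1/\eps$. Write
\[
\ell=\log\big(2+\min\{1/\eps,\ k\,\OPT/n\}\big).
\]

\begin{lem}\label{lem:atoms}
With probability at least $0.97$ the following hold. The search makes $O(nk\ell)$ queries, $|U|+|E'|=O(\OPT)$, and some atomic clustering has cost $(1+O(\eps))\OPT$. If $\eps=0$, all points in atoms are quiet.
\end{lem}
\begin{proof}
A \emph{miss} is a loud point that is not flagged. Order the tests of one pass in time. Call a test \emph{early} if its point is loud and the loud points $u$ tested before it have $\sum a(u)\le2^Ln/k$. In a light pass the first miss, if any, occurs at an early test. The sum of $\min\{1,ka(v)/n\}$ over early tests never exceeds $2^L+1$. By (\ref{eq:test}), the pass is light and has a miss with probability at most $4^{-L}(2^L+1)/200$. Summing over $L$, with probability at least $0.99$ no light pass has a miss.

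Choose a constant $C$ such that any given pass has $\Phi\le C\,\OPT$ with probability at least $0.99$. Let $L^*=O(\ell)$ be the first value in our sequence with $2^{L^*}\ge\min\{1/\eps,Ck\,\OPT/n\}$. For the analysis, imagine that all passes up to $L^*$ are run. With probability at least $0.98$, pass $L^*$ has $\Phi\le C\,\OPT$ and, by (\ref{eq:test}) and Markov's inequality, its misses have $\sum D(v)=O(4^{-L^*}\OPT)$.

On these events the search stops by pass $L^*$, after $O(nkL^*)$ queries. If it stops earlier, the chosen pass is light and $\Phi\le2^Ln/k<C\,\OPT$. So in either case Lemma~\ref{lem:volume} bounds $|U|+|E'|$. If the chosen pass is light, it has no miss. Otherwise it is pass $L^*$ and $4^{-L^*}\le\eps$. Lemma~\ref{lem:loss} completes the proof.
\end{proof}

\subsection{Choosing the Caps}

Let $t=\lceil32\ln(2/\eps)\rceil$ if $\eps>0$, and $t=\lceil32\ln(100|U|)\rceil$ if $\eps=0$. Query each $v\in U$ against $t$ uniform points of each atom and $kt$ uniform points of $U$. Count each edge found in an atom $K$ with weight $|K|/t$, and each edge found in $U$ with weight $|U|/(kt)$. The total $\hat d(v)$ is an unbiased estimate of $\deg v$. Set
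\[
s_v=2\lambda+8\hat d(v).
\]
The three steps together give the following.

\begin{thm}\label{thm:kernel}
Let $\eps\in[0,1]$. With probability at least $0.93$, the construction makes $O(nk\ell+kt|U|)$ queries and returns a kernel of weight $B=O(\OPT)$ that has an admissible clustering $x$ of cost $(1+O(\eps))\OPT$. If $\eps=0$, then in addition $x$ puts two atoms in one cluster only if both have size at most $3\min\{\lambda,|U|\}$.
\end{thm}
\begin{proof}
Assume the events of Lemmas~\ref{lem:pivot} and~\ref{lem:atoms}, and fix a cheapest atomic clustering $x$. Lemma~\ref{lem:level}(b) gives $\lambda|U|=O(\OPT)$. Hence $\E\sum_vs_v=O(\OPT)$, and $B=O(\OPT)$ with probability at least $0.99$.

Let $v\in U$ have cluster $Y$, and let $s$ be the size of the largest atom in $Y$, if there is one. The cap of $v$ can be violated only if $s>2\lambda$. By Lemma~\ref{lem:level}(a) and the optimality of $x$,
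\[
\lambda\ge\sigma(v,Y)\ge s-2e(v,Y),
\]
so then $e(v,Y)\ge s/4$. Consider the part of $\hat d(v)$ coming from $U$ and from atoms of size at most $s$. It has mean at least $s/4$, and its terms lie in $[0,s/t]$ because $|U|/k\le\lambda<s$. Therefore
\[
\Pr[s_v<s]\le\Pr[\hat d(v)<s/8]\le e^{-t/32}.
\]

If $\eps>0$, move the points with violated caps, one at a time, to a currently smallest cluster. That cluster has size at most $\lambda$, so the result is admissible and moving $v$ costs at most $\deg v+\lambda$. The expected total is $O(\eps\,\OPT)$. Markov's inequality gives the same bound with probability $0.99$.

If $\eps=0$, then $x$ itself is admissible with probability at least $0.99$. Suppose its cluster $Y$ contains two atoms, and let $K_j$ be the last created atom in $Y$. Then $|Y|\ge1.8a_j$. Every $v\in K_j$ is quiet, so by (\ref{eq:quiet}),
\[
\sigma(v,Y\setminus K_j)\ge|Y\setminus P_j|-2\eta|Y|-|P_j\setminus K_j|\ge0.99|Y|-1.1a_j\ge|Y|/3 .
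\]
Moving $K_j$ to another cluster $Y'$ would change the cost by at most $|K_j|(|Y'|-|Y|/3)$. Hence all clusters have size at least $|Y|/3$. One cluster has size at most $\lambda$. Also, as two of the at most $k$ atoms share a cluster, some cluster contains no atom and has size at most $|U|$.
\end{proof}

\section{Exact and Approximate $k$-Correlation Clustering from a Kernel}\label{sec:solve}

Let $\Pi$ consist of the pairs inside $U$, together with the pairs $\{v,u\}$ in which $v\in U$ and $u$ lies in an atom of size at most $s_v$. By (\ref{eq:B}), $|\Pi|\le2kB$. For admissible $z$, let $F(z)$ be the sum of $\sigma$ over the $J(z)$ joined pairs that are not contained in an atom. Each of these pairs is in $\Pi$ or runs between two atoms. By (\ref{eq:cost}), $\cost(z)-F(z)$ does not depend on $z$. The exact algorithm follows at once.

\begin{thm}\label{thm:exact}
There is an algorithm that, given $k$, with probability at least $9/10$ returns an optimal $k$-clustering after $O(\min\{n^2,nk+k^2\OPT\})$ queries.
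\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:kernel} with $\eps=0$. Here $nk\ell=O(nk+k^2\OPT)$ and $kt|U|=O(k|U|^2)=O(k^2B)$. Query all of $\Pi$, and all pairs between atoms of size at most $3\min\{\lambda,|U|\}$. This makes at most $2kB+9k^2\lambda|U|=O(k^2B)$ queries. Now $F(z)$ is known for every admissible $z$ in which only such atoms share a cluster with another atom. One of these clusterings is optimal, so we return a minimizer of $F$ among them. No pair needs to be queried twice.
\end{proof}

For the rest of this section let $0<\eps\le1/2$. To approximate, we choose the cluster of each $v\in U$ by solving a bandit problem, as \citet{XH22} do under random noise. We need an error bound that depends on the variances (compare \citealp{LTZ21}) and has no logarithms. The proof tracks the lowest value of the index of the best arm, as in \citet{AB09}.

\begin{lem}\label{lem:bandit}
Suppose we have at most $k$ coins with known masses $m_i\ge0$ and unknown head probabilities $p_i$. Let $g_i=m_i(2p_i-1)$. With $O(k/\eps+1/\eps^2)$ tosses one can choose $\hat\imath$ such that
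\[
\max_ig_i-\E g_{\hat\imath}\ \le\ \eps\Big(\min_im_i+6\sum_im_ip_i+\frac4k\sum_im_i\Big).
\]
\end{lem}
\begin{proof}
Toss each coin $r=\lceil1/\eps\rceil$ times, and let $\alpha_i$ be one plus its number of heads. Let $H_i(t)$ count the heads among the first $t$ tosses of a fresh infinite sequence for coin $i$. After $t\ge0$ fresh tosses, the \emph{index} of the coin is
\[
I_i(t)=m_i\Big(\frac{2(H_i(t)+\alpha_i+1)}{t+1}-1\Big).
\]
For $T=\lceil k/\eps+1/\eps^2\rceil$ steps, toss a coin of largest index. Return the coin tossed at a uniformly random step.

Let $*$ maximize $g_i$, and put $\Lambda=\inf_{t\ge0}I_*(t)$. If coin $i$ is tossed in $T_i\ge1$ steps, then $I_i(T_i-1)\ge\Lambda$. Hence
\[
m_i(2H_i(T_i)-T_i)\ge\Lambda T_i-2m_i(\alpha_i+1),
\]
which also holds if $T_i=0$. The left side has expectation $g_i\E T_i$. Summing over $i$ and dividing by $T$,
\begin{equation}\label{eq:regret}
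\E g_{\hat\imath}\ge\E\Lambda-\frac2T\sum_im_i(2+rp_i)\ge\E\Lambda-\frac{4\eps}k\sum_im_i-4\eps\sum_im_ip_i .
\end{equation}

We claim that $\E\Lambda\ge g_*-\eps m_*$. This is clear if $m_*=0$ or if $p=p_*$ is zero. Otherwise fix $z>0$ and $\theta=2z/p$. The process $\exp(\theta(tp-H_*(t))-t\theta^2p/2)$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives
\[
\Pr\big[\exists t\ge1:\ H_*(t)+\alpha_*\le(p-z)t\ \big|\ \alpha_*\big]\le e^{-2\alpha_*z/p}.
\]
Since $H_*(t)+1\ge H_*(t+1)$, this also bounds the probability that $\Lambda<g_*-2m_*z$. Integrating over $z$ yields $\E\Lambda\ge g_*-m_*p\,\E[1/\alpha_*]$. As $\alpha_*-1$ is binomial, $\E[1/\alpha_*]\le1/((r+1)p)$, and the claim follows.

Finally, $m_*=2m_*p_*-g_*\le2m_*p_*+\min_im_i$. Substitute into (\ref{eq:regret}).
\end{proof}

Let $\kappa=\lceil k/\eps\rceil$. The procedure in Figure~\ref{fig:extend} imitates a labeling $y$ while reading it only on the atoms and on $\kappa^3$ sample points. Its use of batches, and the later enumeration of sample labels, follow \citet{GGR98}.

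\begin{figure}[ht]
\fbox{\parbox{0.97\linewidth}{
Let $z$ agree with $y$ on the atoms. A label is \emph{allowed} for $v\in U$ if no atom of size greater than $s_v$ carries it. Split $U$ into batches $U_1,\dots,U_\kappa$ of size at most $\lceil|U|/\kappa\rceil$. For $r=1,\dots,\kappa$:
\begin{itemize}
\item Draw $\kappa^2$ uniform points of $U$ and discard those in $U_r$. Give each remaining draw mass $|U|/\kappa^2$. Label it by $z$ if it is in an earlier batch, and by $y$ otherwise. Give every point of an atom mass $1$. Let $m_i$ be the total mass with label $i$.
\item For each $v\in U_r$, choose $z(v)$ by applying Lemma~\ref{lem:bandit} to the allowed labels. To toss coin $i$, query $v$ against a point of label $i$ drawn in proportion to mass. An edge is heads. If $m_i=0$, the toss is tails.
\end{itemize}}}
\caption{Extending a labeling from a sample.}\label{fig:extend}
\end{figure}

By Lemma~\ref{lem:level}(a), the lightest label has mass at most $\lambda$, so it is allowed. The output is therefore well defined and admissible, whatever labels are supplied. A run makes $O(|U|(k/\eps+1/\eps^2))$ queries.

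\begin{lem}\label{lem:extend}
If $y$ is admissible, then $\E\cost(z)\le\cost(y)+23\eps B$.
\end{lem}
\begin{proof}
Let $y_r$ agree with $z$ on the first $r$ batches and with $y$ elsewhere. For $v\in U_r$ put $b(v,i)=\sigma(v,y_{r-1}^{-1}(i)\setminus U_r)$. By (\ref{eq:cost}),
\[
\cost(y_r)-\cost(y_{r-1})\le\sum_{v\in U_r}\Big(b(v,z(v))-b(v,y(v))+\frac{|U|}{2\kappa}\Big),
\]
where the last term accounts for pairs inside $U_r$.

Condition on $y_{r-1}$ and fix $v\in U_r$. For each label $i$, the value $-g_i$ of its coin is an unbiased estimate of $b(v,i)$. Each draw contributes $\pm|U|/\kappa^2$ to at most one of these estimates, so their variances sum to at most $|U|^2/\kappa^2$. Hence $\E\max_i|g_i+b(v,i)|\le|U|/\kappa$.

Over the allowed labels we have $\min_im_i\le s_v$, $\sum_im_i\le|U|+ks_v\le2ks_v$, and $\E\sum_im_ip_i\le\deg v$. The label $y(v)$ is allowed, so Lemma~\ref{lem:bandit} gives
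\[
\E\big[b(v,z(v))-b(v,y(v))\big]\le\eps(9s_v+6\deg v)+2|U|/\kappa .
\]
Now $2|U|/\kappa\le\eps s_v$. Summing over all batches bounds $\E\cost(z)-\cost(y)$ by $\eps\sum_{v\in U}(11s_v+6\deg v)\le23\eps B$.
\end{proof}

It remains to get access to a good $y$. Let $\OPT'$ be the least cost of an admissible clustering, and assume $\OPT'=O(B)$, as Theorem~\ref{thm:kernel} provides.

\begin{lem}\label{lem:select}
With $O(\kappa^8\log k)$ queries one can specify an admissible $y$ such that any value $y(v)$ can be computed with $O(\kappa^3)$ further queries, and $\cost(y)\le\OPT'+O(\eps B)$ with probability at least $0.98$.
\end{lem}
\begin{proof}
Fix all random choices of one run of Figure~\ref{fig:extend} in advance. Let $S$ be the set of its at most $\kappa^3$ sample points. For each $v\in U$ and each successive toss made for $v$, fix a uniform real number and one uniform point in each atom. The real number selects an atom or a sample point according to mass. If it selects an atom, the fixed point of that atom is used.

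Every labeling of the atoms and of $S$ now determines an output, which we call a \emph{candidate}. There are at most $M=k^{k+\kappa^3}$ candidates. Apply Lemma~\ref{lem:extend} to a cheapest admissible clustering, and Markov's inequality to the nonnegative variable $\cost(z)-\OPT'$. With probability at least $0.99$, some candidate $z^\circ$ has cost at most $\OPT'+2300\eps B$.

Across all candidates, a point $v$ is queried only against $S$ and against its $O(k(k/\eps+1/\eps^2))$ fixed points. These are $O(\kappa^3)$ pairs. Query them for every point of $S$. All candidates can then be computed on $S$, batch by batch. With $O(\kappa^3)$ more queries, all of them can be computed at any further point.

Draw $q=O(\kappa^2\log M)$ uniform pairs from $\Pi$, query them, and compute all candidates at their ends. Also query $q$ uniform pairs between every two atoms. This takes $O(\kappa^8\log k)$ queries. By Hoeffding's inequality and a union bound, the following hold with probability at least $0.99$:
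\begin{itemize}
\item for every candidate $z$, the contribution of $\Pi$ to $F(z)$ is estimated within $|\Pi|/\kappa\le2\eps B$;
\item for every two atoms $K,K'$, the sum of $\sigma$ over $K\times K'$ is estimated within $\eps|K||K'|$.
\end{itemize}
Thus $F(z)$ is estimated within $2\eps B+\eps J(z)\le\eps\cost(z)+3\eps B$. The candidate $y$ with the least estimate satisfies $(1-\eps)\cost(y)\le(1+\eps)\cost(z^\circ)+6\eps B$.
\end{proof}

Our main upper bound follows.

\begin{thm}\label{thm:approx}
Let $N=\min\{n,\sqrt{k\,\OPT}\}$. There is an algorithm that, given $k$ and $\eps\in(0,1/2]$, with probability at least $9/10$ returns a $k$-clustering of cost at most $(1+\eps)\OPT$ after
\[
O\left(nk\log\Big(2+\min\Big\{\frac1\eps,\frac{k\,\OPT}n\Big\}\Big)+N\Big(\frac k\eps+\frac1{\eps^2}\Big)+\Big(\frac k\eps\Big)^9\right)
\]
queries. With unit cost arithmetic and random numbers, its running time on this event is $O(\log k)$ times this bound, plus $2^{O((k/\eps)^3\log k)}$.
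\end{thm}
\begin{proof}
Build the kernel of Theorem~\ref{thm:kernel}. By (\ref{eq:B}), $|U|=O(N)$, and so $kt|U|=O(Nk/\eps)$. Find $y$ by Lemma~\ref{lem:select}. Then run Figure~\ref{fig:extend} on $y$ with fresh random choices, and return its output $z$. This run needs $y$ at $\kappa^3$ points, which costs $O(\kappa^6)$ queries.

By Lemma~\ref{lem:extend} and Markov's inequality, $\cost(z)-\OPT'=O(\eps B)$ with probability at least $0.99$. So $\cost(z)=(1+O(\eps))\OPT$ except with probability $0.07+0.02+0.01$. Dividing $\eps$ by a constant gives the stated ratio.

As for time, each draw selects among at most $k+1$ groups and then takes a uniform member, and the indices in Lemma~\ref{lem:bandit} can be kept in a heap. In Lemma~\ref{lem:select}, random choices are generated only for the points examined, and the enumeration takes time $M\cdot\mathrm{poly}(\kappa)$.
\end{proof}

\begin{rem}[Small $n$]\label{rem:small}
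If time is unrestricted, the last two terms can be replaced by $O((N+k)k\eps^{-2}\log k)$. Take all $M\le k^{|U|+k}$ admissible clusterings as candidates. Since $J(z)$ is known, it suffices to estimate the number of joined edges. Draw $q=O(k\eps^{-2}\log M)$ pairs from $\Pi$. The estimate of the number of joined edges in $\Pi$ has mean at most $B$ and terms in $[0,2kB/q]$. By Bernstein's inequality, with probability $0.99$ it is within $\eps B$ for all candidates. Sample $O(\eps^{-2}\log k)$ pairs between every two atoms, and conclude as in Lemma~\ref{lem:select}. In particular $O(nk\eps^{-2}\log k)$ queries suffice for every $n$, so the bound of \citet{ABE14} is improved also when $n<(k/\eps)^9$.
\end{rem}

\begin{rem}[Higher confidence]
Run $R=O(\log(1/\delta))$ copies in lockstep until half have finished. With probability $1-\delta/2$, three quarters of them satisfy Theorem~\ref{thm:approx}, and hence so does a finished one. For every two outputs $x,y$, estimate $\cost(x)-\cost(y)$ within $\eps d(x,y)$ from $O(\eps^{-2}\log(R/\delta))$ random pairs on which they differ. Return the $x$ whose largest estimate is least. All estimates of the cheapest output $x'$ are at most $2\eps\cost(x')$, so $(1-\eps)\cost(x)\le(1+3\eps)\cost(x')$. Failure probability $n^{-3}$ thus costs a factor $O(\log n)$ in queries.
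\end{rem}

\section{Matching Lower Bounds}\label{sec:lower}

Throughout this section $k\ge3$. We consider an algorithm that never makes more than $q$ queries and succeeds with probability $2/3$ whenever $\OPT\le\Delta$. The first bound is known \citep[see][]{MS17b}, and we include a proof for completeness.

\begin{lem}\label{lem:lb0}
If $k\le n/2$, then $\QC(n,k,\eps,\Delta)=\Omega(nk)$ for all $\eps,\Delta\ge0$.
\end{lem}
\begin{proof}
Give $k$ fixed points distinct labels, label the other points independently and uniformly, and let the label classes be disjoint cliques. Then $\OPT=0$. Some randomly labeled $v$ takes part in at most $4q/n$ queries on average, and hence in more than $t=40q/n$ queries with probability at most $1/10$.

Fix the random choices of the algorithm and all other labels, and answer every query at $v$ negatively. The first $\lfloor t\rfloor$ such queries test at most $t$ labels, and the output is right for at most one label of $v$. For any other label, the true run fails or makes more than $t$ queries at $v$. So $2/3\le1/10+(t+1)/k$.
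\end{proof}

In the next two lemmas, $\eps>0$ is below a sufficiently small absolute constant and $n\ge(k/\eps)^9$.

\begin{lem}\label{lem:lb1}
$\QC(n,k,\eps,\Delta)=\Omega\big(nk\log(2+\min\{1/\eps,k\Delta/n\})\big)$.
\end{lem}
\begin{proof}
Let $s=\min\{1/\eps,k\Delta/n\}/100$. By Lemma~\ref{lem:lb0} we may assume that $s$ exceeds a large constant. Take $\lceil k/2\rceil$ small cliques of size $m=\lfloor n/(10k)\rfloor$. Divide the other points as evenly as possible into $\lfloor k/2\rfloor$ large cliques, whose sizes then lie in $[18m,32m]$.

A \emph{cell} is a pair $(v,A)$, where $v$ lies in a small clique and $A$ is a large clique. There are $H=\Theta(nk)$ cells. Make each cell \emph{special} independently with probability $\rho=s/H$. In a special cell, connect $v$ to each point of $A$ independently with probability $3/4$. There are no other edges between cliques.

With probability at least $0.9$, there are at most $2s$ special cells, no point $v$ has two of them, and each has edge density at least $2/3$. (The failure probabilities are $e^{-\Omega(s)}$, $O(s^2/m)$ and $se^{-\Omega(m)}$.) Assume this. The partition into cliques costs at most $64sm$, so $\OPT\le\Delta$ and $\eps\,\OPT<m$.

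A successful output $x$ is within distance $200sm$ of that partition. A point that lacks the plurality label of its clique is separated from at least $m/2$ of its clique mates. Hence there are at most $800s\le m/10$ such points. The $k$ plurality labels are distinct, since $(0.9m)^2>200sm$. So each cluster of $x$ differs from a corresponding clique in at most $m/10$ points.

Let $v$ lie in a small clique. Then $\sigma(v,K)=1-m$ for its own clique $K$, $\sigma(v,K)\le-6m$ if $(v,K)$ is special, and $\sigma(v,K)\ge m$ for any other clique. No single move improves $x$ by $m$. It follows that $(v,A)$ is special exactly when $v$ has the plurality label of $A$. The algorithm thus identifies the set of special cells, and this set has size at most $2s$, with probability at least $0.6$.

Now fix the random choices of the algorithm and a transcript in which at most $2s$ cells showed an edge. At least $H/2-2s\ge H/4$ cells received at most $t=2q/H$ queries and showed no edge. Given the transcript, the cells are independent, and each of these is special with probability between $\rho4^{-t}$ and $\rho\le1/2$. Any guess is therefore right with probability at most $(1-\rho4^{-t})^{H/4}\le\exp(-s4^{-t}/4)$. This forces $t=\Omega(\log s)$.
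\end{proof}

\begin{lem}\label{lem:lb2}
$\QC(n,k,\eps,\Delta)=\Omega\big(\min\{n,\sqrt{k\Delta}\}(k/\eps+1/\eps^2)\big)$.
\end{lem}
\begin{proof}
If $\Delta<(k/\eps)^8$, the bound is $O(n)$ and Lemma~\ref{lem:lb0} suffices. Otherwise let $h=k-1$, and let $m$ be the largest multiple of $100$ with $hm^2\le\Delta$ and $4hm\le n$. Then $m\ge(k/\eps)^3$. Put $\mu=m/100$, $p=1/(4h)$ and $\gamma=10^4\eps\le1/4$.

Take cliques $A_1,\dots,A_h$ of size $m$ and an independent set $X$ of size $h\mu=\Theta(\min\{n,\sqrt{k\Delta}\})$. The remaining points, at least $n/2$ of them, form a clique $A_0$. Each $v\in X$ has an independent uniform type $j(v)\in[h]$. Connect $v$ independently to each point of $A_{j(v)}$ with probability $p+\gamma$, and to each point of the other $A_j$, $j\ge1$, with probability $p$. There are no further edges.

Let $\xi_j$ be the number of points of type $j$. With probability at least $0.97$:
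\begin{enumerate}
\item every $e(v,A_j)$ with $v\in X$ is within $\gamma m/4$ of its mean given the types (Hoeffding, using $\gamma^2m\ge m^{1/3}$);
\item every clique point has at most $m/20$ neighbors in $X$ (Chernoff, the mean being at most $m/200$);
\item $\sum_j(\xi_j-\mu)^2\le100|X|$ (Markov).
\end{enumerate}
Assume these. Clustering by type costs at most $hm^2/20+m|X|+\frac12\sum_j\xi_j^2\le hm^2$, so $\OPT\le hm^2\le\Delta$.

We tidy the output without further queries. First apply the random move of Lemma~\ref{lem:merge} to each clique in turn, with $\beta=m/40$. This does not increase the expected cost. Then move everything that shares a cluster with $A_0$ to one other cluster. This does not increase the cost, because $|A_0|\ge n/2$. Call the result $z$, and let $Y_1,\dots,Y_h$ be its clusters other than $A_0$. By (\ref{eq:cost}),
\[
\cost(z)=c_G+\sum_{i=1}^h\Big(\tfrac12(|Y_i|-m-\mu)^2-2\sum_{v\in X\cap Y_i}e(v,Y_i)\Big),
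\]
where $c_G$ depends only on $G$. If $Y_i$ contains $r\ge2$ cliques, its term is at least $\frac12(r-1.01)^2m^2-rm^2/10\ge0$.

Define $\hat\jmath(v)=j$ if $A_j$ is the only clique in the cluster of $v$, and $\hat\jmath(v)=1$ otherwise. Then $\cost(z)\ge c_G-2\sum_{v\in X}e(v,A_{\hat\jmath(v)})$. Clustering by type shows that $\OPT\le c_G+50|X|-2\sum_{v\in X}e(v,A_{j(v)})$. Consequently
\[
\gamma m\cdot\big|\{v:\hat\jmath(v)\ne j(v)\}\big|\ \le\ \cost(z)-\OPT+50|X| .
\]
For a successful output, the expected fraction of wrong guesses is at most $100\eps/\gamma+50/(\gamma m)\le0.02$. Overall, the expected fraction of correct guesses is at least $0.97\cdot\frac23\cdot0.98>0.63$.

We finish with the change of measure argument of \citet{ACFS02}. Put $t=h(p+\gamma)/(400\gamma^2)$ and fix $v\in X$. Abort the algorithm if it attempts more than $t$ queries between $v$ and the cliques. Let $\mathbb P_j$ be the law of this run given $j(v)=j$, and $\mathbb P_0$ its law when $v$ has edge probability $p$ to all of $A_1,\dots,A_h$.

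The Kullback--Leibler divergence of a $p$-coin from a $(p+\gamma)$-coin is at most $2\gamma^2/(p+\gamma)$. By the chain rule,
\[
\sum_{j=1}^h\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{2t\gamma^2}{p+\gamma}=\frac h{200}.
\]
By the inequalities of Pinsker and Jensen, the run is not aborted and guesses $j(v)$ with probability at most $1/h+0.05\le0.55$. In any run, at most $q/t$ points of $X$ take part in more than $t$ such queries. Hence $0.63\le0.55+q/(t|X|)$. As $t=\Omega(k/\eps+1/\eps^2)$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:lb3}
If $k\le n/2$, then $\QC(n,k,0,\Delta)=\Omega(\min\{n^2,k^2\Delta\})$.
\end{lem}
\begin{proof}
Let $m=\lfloor\min\{\sqrt\Delta,n/(k+2)\}\rfloor$. If $m<10$, the bound is $O(k^2)$ and Lemma~\ref{lem:lb0} suffices. Otherwise take $k$ cliques of size $m$ and one clique on the remaining points, of which there are at least $2m$. Add one uniformly random edge between two different cliques of size $m$.

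By Lemma~\ref{lem:merge} with $\beta=1/2$, an optimal clustering splits no clique. Two of the $k+1$ cliques must share a cluster. The unique optimal partition merges the two that are linked by the added edge, and costs $m^2-1\le\Delta$.

Fix the random choices of the algorithm and run it on the graph without the added edge. It queries at most $q$ pairs, and its output is right for at most one pair of cliques. Hence $2/3\le q/(\binom k2m^2)+1/\binom k2$, and $q=\Omega(k^2m^2)$.
\end{proof}

\begin{thm}\label{thm:tight}
Equations (\ref{eq:main}) and (\ref{eq:exact}) hold in the ranges stated with them.
\end{thm}
\begin{proof}
The bounds of Theorems~\ref{thm:exact} and~\ref{thm:approx} are nondecreasing in $\OPT$, so the algorithms can be cut off at their values for $\OPT=\Delta$. The term $(k/\eps)^9$ is at most $n$. Lemmas~\ref{lem:lb1} and~\ref{lem:lb2} give the lower bound in (\ref{eq:main}), and Lemmas~\ref{lem:lb0} and~\ref{lem:lb3} give the one in (\ref{eq:exact}).
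\end{proof}

\section{Conclusions and Future Work}

The query cost of clustering with side information has two parts. Every point must be screened, at a price at most logarithmic in $1/\eps$. Only $O(\sqrt{k\,\OPT})$ points must then be placed carefully. We determined both parts up to constants, as well as the cost of an exact optimum.

Several questions remain. We do not know the sharp approximate bound for $n<(k/\eps)^9$, and our lower bounds do not cover $k=2$. Our running times are exponential, in $\mathrm{poly}(k/\eps)$ for the approximation and in $(|U|+k)\log k$ for the exact algorithm. Finally, the estimator of \citet{AB12} is accurate for all clusterings at once, and can therefore be used inside a restricted class of clusterings, for example one defined by geometric features. Our exchange arguments need the class of all $k$-clusterings, and noise-dependent bounds for restricted classes would require new ideas.

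\end{document}
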